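\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\def\A{{\mathbf A}}\def\B{{\mathbf B}}\def\D{{\mathbf D}}\def\I{{\mathbf I}}
\def\P{{\mathbf P}}\def\U{{\mathbf U}}\def\V{{\mathbf V}}
\def\a{{\mathbf a}}\def\b{{\mathbf b}}\def\e{{\mathbf e}}\def\r{{\mathbf r}}
\def\v{{\mathbf v}}\def\w{{\mathbf w}}\def\x{{\mathbf x}}\def\y{{\mathbf y}}
\def\z{{\mathbf z}}\def\one{{\mathbf 1}}
\def\bnu{{\boldsymbol\nu}}\def\bth{{\boldsymbol\theta}}
\def\Ga{{\boldsymbol\Gamma}}\def\De{{\boldsymbol\Delta}}
\def\Th{{\boldsymbol\Theta}}\def\Si{{\boldsymbol\Sigma}}\def\bPi{{\boldsymbol\Pi}}
\def\cS{{\mathcal S}}\def\cK{{\mathcal K}}\def\cF{{\mathcal F}}
\def\cR{{\mathcal R}}\def\cT{{\mathcal T}}\def\cB{{\mathcal B}}
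\def\cN{{\mathcal N}}\def\cU{{\mathcal U}}\def\cO{{\mathcal O}}
\def\R{{\mathbb R}}
\DeclareMathOperator{\tr}{tr}

\title{\textbf{Orthogonal Least-Squares Is Self-Preconditioning:\\
Sparse Recovery from Hybrid and Latent-Factor Dictionaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider sparse recovery when the columns of the coefficient matrix share strong factors and are therefore nearly parallel. In experiments with such \emph{hybrid dictionaries}, Orthogonal Least-Squares (OLS) and its accelerated version (AOLS) keep working, while Orthogonal Matching Pursuit (OMP) and $\ell_1$ methods break down. Hashemi and Vikalo left the analysis of this setting open. We prove that OLS and AOLS, with no preprocessing, recover a $k$-sparse $m$-dimensional vector in $\cO(k+\log^2m)$ iterations from $\cO((k+\log^2m)\log\frac{em}{k})$ measurements, however strong the common factor is. On the same dictionaries OMP and basis pursuit need $\Omega(m^{2/3})$ measurements, already for $k=2$. The recovery guarantee is stable under noise, and with two more logarithmic factors it holds for all sparse vectors simultaneously. It extends to Gaussian columns with many dominant factors, or with a power-law spectrum of any exponent, under unknown column scalings. The proof shows that the columns OLS selects by mistake span the factors as well as a random sample would, so that the algorithm builds its own preconditioner.
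\end{abstract}

\section{Introduction}\label{sec:intro}
In sparse recovery one observes
\begin{equation}\label{eq:model}
\y=\A\x+\bnu,
\end{equation}
where $\A\in\R^{n\times m}$ is known, $n\le m$, $\bnu$ is noise, and $\x$ has at most $k$ non-zero entries. Most guarantees for estimating $\x$ require small sets of columns of $\A$ to be well conditioned. This fails when the columns have a large common component. A standard test case is the \emph{hybrid dictionary} of Soussen, Gribonval, Idier and Herzet \cite{soussen}, whose columns are
\begin{equation}\label{eq:hybrid}
\a_j=\frac{\b_j+t_j\one}{\|\b_j+t_j\one\|},\qquad
\b_j\sim\cN(0,\I/n),\quad t_j\sim\cU(0,T),
\end{equation}
with all $\b_j$ and $t_j$ independent. For fixed $T>0$, two typical columns are at distance $\cO(1/\sqrt n)$ from each other.

Orthogonal Least-Squares (OLS) \cite{chen}, known in statistics as forward regression, nevertheless performs well on \eqref{eq:hybrid} \cite{soussen,mukho}. Hashemi and Vikalo \cite{hv} found that their Accelerated OLS (AOLS) algorithm is robust to increasing $T$, whereas Orthogonal Matching Pursuit (OMP) and the LASSO deteriorate sharply. They proposed the analysis of AOLS on hybrid dictionaries as future work. Analytical explanations for the advantage of OLS are offered in \cite{mukho}, but to our knowledge no sampling bound has been proved. The relevant theory falls into three groups.

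1) \textit{Guarantees based on conditioning.} Under the Restricted Isometry Property (RIP), sparse vectors are recovered by basis pursuit (BP) \cite{ct}, and by $\cO(k)$ iterations of OMP or OLS \cite{zhang,foucart}; see \cite{wangli} for several selections per iteration. Other analyses of OLS use sparse eigenvalues or related quantities \cite{natarajan,daskempe,elenberg,kozbur}. For \eqref{eq:hybrid} the smallest $2$-sparse eigenvalue of $\A^\top\A$ is $\cO(1/(T^2n))$. An iteration bound of $k$ divided by this eigenvalue is therefore of order at least $T^2kn$, while only $n$ iterations are possible.

2) \textit{Guarantees for random measurements.} Tropp and Gilbert \cite{tg} showed that OMP recovers a fixed signal from $\cO(k\log m)$ i.i.d.\ Gaussian measurements, and \cite{hv} adapts their argument to AOLS. The argument follows a run in which no false column is selected, so that the residuals are independent of the false columns. It gives no information on what false selections contribute.

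3) \textit{Explicit preconditioning.} One can estimate and remove the factors, or shrink the leading singular values, before applying the LASSO \cite{fan,cevid}. This is delicate when the columns have unknown scales. The closest result is that of Kelner, Koehler, Meka and Rohatgi \cite{kkmr}. For Gaussian designs with $p$ latent factors, arbitrary loadings and unknown scales, they compute a rescaling by a sequence of convex programs, after which the LASSO needs $\cO((k^2+p)\log m)$ samples. A preconditioner for general designs and random supports is constructed in \cite{cms}. These works design new algorithms and do not address OLS.

\subsection{Contributions}
We show that OLS and AOLS need no separate preconditioning step. In this summary the number $L$ of columns selected per iteration is a constant.

First, let the columns be isotropic Gaussian vectors plus $p$ factors of arbitrary strength, with arbitrary column scales. The loadings are Gaussian, or uniform as in \eqref{eq:hybrid}. We prove that AOLS recovers a fixed $k$-sparse vector with high probability in $\cO(k+p\log^2m)$ iterations from
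\[
n=\cO\Big((k+p\log^2m)\log\frac{em}{k}\Big)
\]
measurements (Corollary \ref{co:hybrid}). This settles the problem posed in \cite{hv}. When $k\ge p\log^2m$, it is the order that BP requires for an i.i.d.\ Gaussian matrix. In comparison with \cite{kkmr}, we assume random loadings and pay more logarithms in $p$, but the dependence on $k$ is linear and the algorithm is plain forward regression.

Second, this is a special case of a theorem for Gaussian columns with a general covariance, which places no restriction on the leading eigenvalues (Theorem \ref{thm:main}). For eigenvalues $i^{-\alpha}$ with any fixed $\alpha$, it shows that $k\log^{\cO(1)}m$ measurements and iterations suffice. We also prove stability under noise (Theorem \ref{thm:noise}). In the isotropic case, one dictionary with $\cO((k+p)\log^3m)$ rows allows OLS to recover \emph{all} $k$-sparse vectors, although RIP may fail at order two (Theorem \ref{thm:uniform}).

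Third, we prove that OMP, BP and the LASSO fail on \eqref{eq:hybrid} unless $n=\Omega(m^{2/3})$ (Theorem \ref{thm:lower}). For small $k$, the gap seen in the experiments is thus a gap between polylogarithmic and polynomial sampling complexity.

The positive results rest on Theorem \ref{thm:pre}: after a short initial period, projecting out the $q$ false columns chosen so far leaves factors of squared norm $\cO(1/q)$. For randomly chosen columns this is the principle of randomized range finding \cite{hmt}. The columns chosen by OLS are not random, however, and its normalization penalizes exactly those columns that carry a factor not yet removed. The main work is to bound this bias for every possible residual.

\subsection{Organization}
Section \ref{sec:prelim} introduces the algorithm and the dictionary model. Section \ref{sec:pre} establishes the self-preconditioning property, and Section \ref{sec:perf} derives the recovery guarantees. Section \ref{sec:comp} treats OMP and the $\ell_1$ methods, and Section \ref{sec:conc} concludes. Three proofs are deferred to the appendices.

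\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. For $\cS\subset\{1,\dots,m\}$, $\A_\cS$ consists of the columns indexed by $\cS$, $\P_\cS$ is the orthogonal projection onto their span, and $\P_\cS^\bot=\I-\P_\cS$. The support of $\x$ is $\cK$. Columns indexed by $\cK$ are \emph{true} and the others are \emph{false}. We put $h=\log m$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences; numbered constants are fixed.

\subsection{The OLS and AOLS Algorithms}
Given a selected set $\cS$, let $\P=\P_\cS^\bot$ and $\e=\P\y/\|\P\y\|$. The \emph{score} of an unselected column $\a$ is
\begin{equation}\label{eq:score}
|\e^\top\a|\,/\,\|\P\a\|\ \in[0,1].
\end{equation}
Starting from the empty set, each iteration of AOLS adds the $L$ columns of highest score, with ties broken by a fixed rule. OLS is the case $L=1$. The output is the least-squares estimate $\hat\x$ supported on the final set. This is the selection rule of \cite{wangli}, and \cite{hv} gives recursions for evaluating it quickly. The algorithm stops if the residual vanishes. Otherwise we run it for the number of iterations stated in each theorem, rather than the $k$ iterations used in \cite{hv}. OMP differs from OLS by omitting the denominator in \eqref{eq:score}.

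\subsection{The Dictionary Model}
We consider columns of the form
\begin{equation}\label{eq:factor}
\a_j=d_j(\b_j+\U\v_j),\qquad \b_j\sim\cN(0,\Ga),
\end{equation}
where $\Ga\succ0$ and $\U\in\R^{n\times p}$, $p\ge1$, are deterministic. \emph{Nothing is assumed about $\U$.} The triples $(d_j,\b_j,\v_j)$ are independent, $\b_j$ is independent of $\v_j$, and the scale $d_j\ne0$ may depend on both. The loadings follow one of two laws:
\[
\text{(G)}\quad \v_j\sim\cN(0,\I_p);\qquad\qquad
\text{(U)}\quad p=1\ \text{ and }\ \v_j\sim\cU(-1,1).
\]
Case (G) describes rescaled Gaussian columns with covariance $\Ga+\U\U^\top$. Case (U) contains \eqref{eq:hybrid}, with $\Ga=\I/n$ and $\U=T\one$: multiply $(\b_j,t_j/T)$ by an independent random sign and absorb that sign in $d_j$. Let $\B=[\b_j]$, $\V=[\v_j]$ and $\D=\mathrm{diag}(d_j)$. The algorithm sees only $\A$ and $\y$.

Let $\kappa\ge1$, and let $s$ be an integer with $\max\{p,\kappa h\}\le s\le m/2$. We call $\Ga$ \emph{$(s,\kappa)$-flat} if
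\begin{equation}\label{eq:flat}
N\lambda_1(\Ga)\le\kappa\Lambda,\qquad\text{where}\quad
N=\Big\lceil C_0s\log\frac{em}{s}\Big\rceil,\quad
\Lambda=\sum_{i>N}\lambda_i(\Ga),
\end{equation}
and $C_0$ is a large absolute constant. This is an effective-rank condition of the kind used in \cite{bllt}. For example, $\I/n$ is $(s,1)$-flat when $n\ge2N$. Condition \eqref{eq:flat} forces $m\ge n>N$, so we may assume that $m$ exceeds any given absolute constant.

Scores do not change when columns are rescaled. In Section \ref{sec:pre}, in Lemma \ref{lem:greedy}, and in all proofs concerning AOLS, we therefore take $d_j=1$ and $\Lambda=1$, and replace $\x$ by $\sqrt\Lambda\,\D\x$. With $\xi=\sqrt{8h}$, flatness then gives
\begin{equation}\label{eq:norm}
\tr\Ga\le2\kappa,\qquad \|\Ga\|\le\kappa/N,\qquad
\xi\|\Ga\|^{1/2}\le0.05,\qquad \tr(\P\Ga)\ge1
\end{equation}
for every orthogonal projection $\P$ of corank at most $s$.

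\section{A Self-Preconditioning Property of AOLS}\label{sec:pre}
Throughout this section $\Ga$ is $(s,\kappa)$-flat. We measure how well a set $\cF$ of columns covers the factors by
\[
\lambda(\cF)=\lambda_{\min}(\V_\cF\V_\cF^\top)
=\min_{\|\bth\|=1}\sum_{j\in\cF}(\bth^\top\v_j)^2 .
\]
The first lemma collects the facts that hold for all sets of columns at once.

\begin{lemma}\label{lem:basic}
There is an event $\cB$ of probability at least $1-m^{-2}$ on which:

(a) $\|\B\w\|\le2\sqrt\kappa\,\|\w\|$ and $\|\A\w\|\ge\frac12\|\w\|$ for every $2s$-sparse $\w$;

(b) $\|\v_j\|\le m$ for every $j$, and $\lambda(\cF)\ge m^{-14}$ whenever $|\cF|\ge2p$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:basic}.
\end{proof}

If $\lambda(\cF)>0$, then $\U=(\A_\cF-\B_\cF)\V_\cF^\dagger$. Hence on $\cB$, for $|\cF|\le s$ and any orthogonal projection $\P$ with $\P\A_\cF=0$,
\begin{equation}\label{eq:range}
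\|\P\U\|\le2\sqrt{\kappa/\lambda(\cF)} .
\end{equation}
This already removes the dependence on the size of $\U$. It remains to raise $\lambda(\cF)$ from an inverse power of $m$ to the order of $|\cF|$. No argument that treats all sets alike can do so, because some columns have very small loadings. We must use the selection rule.

Let $\mu$ be the law of $(\b_j,\v_j)$, and write $\a=\b+\U\v$. By a \emph{cone} we mean a set
\[
\{(\b,\v):\ |\e^\top\a|\ge\gamma\|\P\a\|\},
\]
where $\P$ is an orthogonal projection of corank at most $s$, $\e$ is a unit vector in its range, and $0\le\gamma\le1$. The next lemma says that a union of cones cannot be concentrated on columns whose loading in some direction is too small. The constant does not depend on the number of cones, nor on how the vectors $\e$ are aligned with the factors. Put
\[
\epsilon=\big(\sqrt{ph}+256\kappa h\big)^{-1},\qquad
G(\bth,\delta)=\{(\b,\v):|\bth^\top\v|\ge\delta\}.
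\]

\begin{lemma}\label{lem:cone}
Let $0<\delta\le1/5$, and let $E$ be a union of at most $m$ cones whose projections satisfy $6\delta\|\P\U\|\le\sqrt\epsilon$. Then for every unit vector $\bth\in\R^p$,
\[
\mu\big(E\cap G(\bth,\delta)\big)\ge c_1\big(\mu(E)-m^{-2}\big),
\]
where $c_1\in(0,1]$ is an absolute constant.
\end{lemma}
\begin{proof}
Write $G=G(\bth,\delta)$. We construct a random move that takes most points of $E\setminus G$ into $E\cap G$ with constant probability, and that increases density by at most a constant factor.

\emph{Typical points.} Call $(\b,\v)$ typical if $\|\b\|\le2\sqrt\kappa$ and $\|\v\|\le\sqrt p+\xi$, and if for each of the cones $\P\a\ne0$ and
\begin{equation}\label{eq:typ}
\|\P\b\|\ge0.9,\qquad
|\z^\top\b|\le\xi\|\Ga^{1/2}\z\|\quad\text{for all }\z\in\mathrm{span}\{\e,\P\U\v\}.
\end{equation}
By \eqref{eq:norm} and Gaussian concentration, each of the three norm conditions fails with probability at most $e^{-\xi^2/2}=m^{-4}$. Given $\v$, the last condition fails with probability at most $\Pr\{\chi_2^2>\xi^2\}=m^{-4}$. The atypical points thus have measure at most $(2m+2)m^{-4}\le m^{-2}$.

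\emph{The move.} Let $\tau^2=\epsilon/(64\kappa)$. Draw $\widetilde\b\sim\cN(0,\Ga)$ and a fair sign $\varsigma$ independently, and set
\[
\b'=\sqrt{1-\tau^2}\,\b+\tau\widetilde\b,\qquad
\v'=(1+\epsilon)\v+3\delta\varsigma\bth .
\]
Fix a typical point of $E\setminus G$. Since $|\bth^\top\v'|\ge3\delta-(1+\epsilon)\delta\ge\delta$, the move lands in $G$. Choose a cone containing the point, and choose the sign of $\e$ so that $H(\a):=\e^\top\a-\gamma\|\P\a\|\ge0$. The new column is $\a'=(1+\epsilon)\a+\De$, where
\[
\De=3\delta\varsigma\U\bth-\epsilon'\b+\tau\widetilde\b,\qquad
\epsilon'=1+\epsilon-\sqrt{1-\tau^2}\in[\epsilon,2\epsilon].
\]
Put $\psi=\gamma/\|\P\a\|$ and $\w=\e-\psi\P\a$. The inequality
$\|\z+\z'\|\le\|\z\|+\z^\top\z'/\|\z\|+\|\z'\|^2/(2\|\z\|)$,
applied to $\z=(1+\epsilon)\P\a$ and $\z'=\P\De$, gives
\begin{equation}\label{eq:H}
H(\a')\ge(1+\epsilon)H(\a)+\w^\top\De-\tfrac12\psi\|\P\De\|^2 .
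\end{equation}
The vector $\w+\psi\P\b=\e-\psi\P\U\v$ lies in the span in \eqref{eq:typ}. Using also \eqref{eq:norm}, we obtain
\begin{equation}\label{eq:wb}
-\w^\top\b\ge\psi\|\P\b\|^2-\xi\|\Ga^{1/2}\w\|-0.05\,\psi\|\P\b\|
\ge\tfrac12\psi-\xi\|\Ga^{1/2}\w\| .
\end{equation}
With probability at least $c$, the three events
\[
\varsigma\,\w^\top\U\bth\ge0,\qquad
\w^\top\widetilde\b\ge3\|\Ga^{1/2}\w\|,\qquad
\|\widetilde\b\|\le2\sqrt\kappa
\]
occur together. In that case $\|\P\De\|\le\frac12\sqrt\epsilon+4\epsilon\sqrt\kappa+\frac14\sqrt\epsilon\le\sqrt\epsilon$, and \eqref{eq:H} and \eqref{eq:wb} yield
\[
H(\a')\ge\tfrac12\psi(\epsilon'-\epsilon)+(3\tau-\epsilon'\xi)\|\Ga^{1/2}\w\|\ge0 .
\]
Here we used $\epsilon'\xi\le\sqrt{\epsilon/(8\kappa)}\le3\tau$, which follows from $\epsilon\le1/(256\kappa h)$. So the move lands in $E\cap G$ with probability at least $c$.

\emph{Change of density.} Let $\varphi$ be the density of $\v$, and let $W$ be the set of $\v$ with $|\bth^\top\v|<\delta$ and $\|\v\|\le\sqrt p+\xi$. For $\v\in W$ and either sign,
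\begin{equation}\label{eq:dens}
\varphi(\v)\le C(1+\epsilon)^p\varphi(\v').
\end{equation}
In case (U) this holds because $|\v'|\le5\delta\le1$. In case (G), we have $\|\v\|^2-p\le C(\sqrt{ph}+h)$, and so
\[
\log\frac{\varphi(\v)}{(1+\epsilon)^p\varphi(\v')}
\le\epsilon(\|\v\|^2-p)+\tfrac12\epsilon^2(\|\v\|^2+p)+1\le C .
\]
Now let $(\b,\v)\sim\mu$. Then $\b'\sim\cN(0,\Ga)$ is independent of $(\v,\varsigma)$. By \eqref{eq:dens} and the change of variables $\v\mapsto\v'$,
\[
c\big(\mu(E\setminus G)-m^{-2}\big)
\le\Pr\{\v\in W,\ (\b',\v')\in E\cap G\}\le C\mu(E\cap G).
\]
Adding $c\,\mu(E\cap G)$ to both ends proves the lemma.
\end{proof}

To apply the lemma, we view the algorithm as uncovering the false columns gradually. Fix a set $\cR$ of \emph{reserved} indices, and call the other columns \emph{free}. A \emph{cone search} starts with information that is independent of the free columns, such as the reserved columns, and makes at most $s$ steps. In each step it uses what it has seen to choose an orthogonal projection $\P$ and a unit vector $\e$ in the range of $\P$. The projection must have corank at most $s$ and must annihilate the free columns found so far. The search then lowers $\gamma$ continuously from $1$, \emph{finds} each free column as it enters the cone, and halts at a stopping time. It finds at most $L$ columns per step and at most $s$ in total.

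Suppose that $\bnu$ is independent of the dictionary. Then the first $\lfloor s/L\rfloor$ iterations of AOLS form a cone search with $\cR=\cK$: the threshold is lowered until $L$ unselected columns, true or false, have reached it. The level sets of \eqref{eq:score} are $\mu$-null, so almost surely no false column is involved in a tie, and the columns found are exactly the false columns selected.

\begin{theorem}\label{thm:pre}
Let $\ell\ge C_2(p+\kappa^2)h$ be an integer. For any cone search, the following holds on $\cB$, outside an event of probability at most $e^{-c\ell}$. After every step at which the set $\cF$ of found columns satisfies $|\cF|\ge C_3(\ell+L)h$,
\begin{equation}\label{eq:pre}
\lambda(\cF)\ge c|\cF|\qquad\text{and}\qquad
\|\P_\cF^\bot\U\|^2\le C\kappa/|\cF| .
\end{equation}
\end{theorem}
\begin{proof}
We may assume $\ell\le s$. Since $\kappa/\epsilon\le257(p+\kappa^2)h$, we can choose $C_2$ so that
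\begin{equation}\label{eq:ell}
\kappa/\epsilon\le10^{-4}c_1\ell\le m .
\end{equation}
For $g=0,1,\dots$ put
\[
\delta_g=\min\Big\{\frac15,\ \frac1{12}\sqrt{2^gm^{-14}\epsilon/\kappa}\Big\},
\]
and let $g_*$ be the first index with $\delta_g=1/5$. Then $g_*\le Ch$ and $\delta_0\ge m^{-9}$. Fix an $m^{-11}$-net of the unit sphere of $\R^p$ with at most $(3m^{11})^p$ points. Let $\mathcal G$ be the family of sets $G(\bth,\delta_g)$ with $\bth$ in the net and $g\le g_*$.

\emph{Counts and measures.} Let $M\le m$ be the number of free columns. Let $E_i$ be the union of the final cones of the first $i$ steps, $\cF_i$ the set found in these steps, and $Y_i(G)$ the number of found columns that lie in $G$. Put $u=c_1\ell/16$. We claim that, outside an event of probability $e^{-c\ell}$,
\begin{align}
M\mu(E_{i'}\setminus E_i)&\ge(|\cF_{i'}|-|\cF_i|)\log2-u
&&\text{for all }i<i',\label{eq:c1}\\
Y_i(G)&\ge\tfrac12M\mu(E_i\cap G)-u
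&&\text{for all }i\text{ and }G\in\mathcal G.\label{eq:c2}
\end{align}
First replace the free columns by a Poisson process of intensity $M\mu$; a step that runs out of points ends at $\gamma=0$. As $\gamma$ decreases, the points found in a fixed set $G$ form a Poisson counting process whose compensator is $M$ times the measure of the explored part of $G$. By the strong Markov property, the points outside $E_i$ again form a Poisson process of intensity $M\mu$, given the first $i$ steps. Optional stopping shows that, for each $z>0$,
\[
Z_i=z^{Y_i(G)}\exp\big(-(z-1)M\mu(E_i\cap G)\big)
\]
is a positive supermartingale with $Z_0=1$. Hence $\Pr\{Z_{i'}/Z_i>e^u\}\le e^{-u}$ for $i<i'$. Taking $z=2$ and $G$ the whole space gives \eqref{eq:c1}. Taking $z=1/2$ and comparing with $Z_0$ gives \eqref{eq:c2}. There are at most $m^{Cp}$ inequalities in all. The Poisson process has exactly $M$ points with probability at least $1/(e\sqrt M)$, and conditioning on this restores the original model. The failure probability is therefore at most $e\sqrt m\,m^{Cp}e^{-u}\le e^{-c\ell}$ if $C_2$ is large.

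\emph{One phase.} Assume $\cB$, \eqref{eq:c1} and \eqref{eq:c2}. We show that, for $g\le g_*$,
\begin{equation}\label{eq:phase}
\lambda(\cF_i)\ge2^gm^{-14}\ \text{ and }\ q:=|\cF_{i'}|-|\cF_i|\ge\ell
\quad\Longrightarrow\quad
\lambda(\cF_{i'})\ge c_1q\,\delta_g^2/32 .
\end{equation}
Let $E$ be the union of the cones of steps $i+1,\dots,i'$, so that $E_{i'}\setminus E_i\subset E\subset E_{i'}$. By \eqref{eq:c1}, $M\mu(E)\ge q/2$. By \eqref{eq:range}, the projections of these steps satisfy $6\delta_g\|\P\U\|\le\sqrt\epsilon$. For each $\bth$ in the net, Lemma \ref{lem:cone} and \eqref{eq:c2} give
\[
Y_{i'}\big(G(\bth,\delta_g)\big)\ge\tfrac12c_1(q/2-1)-u\ge c_1q/8 .
\]
Lemma \ref{lem:cone} holds for every such union of cones, so it does not matter that $E$ is random. Since $\|\v_j\|\le m$, for \emph{every} unit vector $\bth$ at least $c_1q/8$ indices $j\in\cF_{i'}$ satisfy $|\bth^\top\v_j|\ge\delta_g-m^{-10}\ge\delta_g/2$. This proves \eqref{eq:phase}.

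\emph{Iteration.} Divide the search into phases, each ending with the first step by which it has found $\ell$ new columns. A phase finds fewer than $\ell+L$ columns. After the first phase, $\lambda(\cF)\ge m^{-14}$ by Lemma \ref{lem:basic}(b). For $g<g_*$, \eqref{eq:ell} and \eqref{eq:phase} show that one more phase improves the lower bound $2^gm^{-14}$ to $2^{g+1}m^{-14}$. The bound $2^{g_*}m^{-14}$ is thus reached after at most $(g_*+1)(\ell+L)$ columns. If $C_3$ is large and $|\cF|\ge C_3(\ell+L)h$, at least half of $\cF$ is found after that point. Applying \eqref{eq:phase} to all these later steps, with $\delta_{g_*}=1/5$, gives $\lambda(\cF)\ge c|\cF|$. The second bound in \eqref{eq:pre} follows from \eqref{eq:range}.
\end{proof}

\textit{Remark 1:} The proof uses neither the sparsity model for $\y$ nor any progress toward the true support. It applies to forward regression on any response that is independent of the free columns. The order $\lambda(\cF)\asymp|\cF|$ is what a uniformly random set of columns would achieve.

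\section{Performance Analysis of AOLS for Coherent Dictionaries}\label{sec:perf}
Once the factors are small, the projected true columns are well conditioned and the algorithm finishes quickly. We first state this deterministic fact, and then treat noiseless and noisy measurements in turn.

\subsection{A Lemma on Greedy Selection}
Let
\[
\eta=\max_{|\cS|\le2s}\|\P_\cS\bnu\|\le\|\bnu\| .
\]
The following is a version of the doubling argument of Zhang \cite{zhang}; see also \cite{foucart}. It requires an upper bound only on the \emph{projected true} columns.

\begin{lemma}\label{lem:greedy}
Assume that $\cB$ holds, that $k\le s$, and that AOLS selects at most $s$ columns in total. Suppose that at some iteration its set $\cS_0$ satisfies $\|\P_{\cS_0}^\bot\A_\cK\|\le\beta$, where $\beta\ge1$. If AOLS then runs for at least $C\beta^2\log(2\beta)\,k$ more iterations, its output satisfies $\|\A(\hat\x-\x)\|\le6\eta$. The same conclusion holds whenever AOLS stops with a zero residual.
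\end{lemma}
\begin{proof}
See Appendix \ref{app:greedy}.
\end{proof}

\subsection{Noiseless measurements}
\begin{theorem}\label{thm:main}
Let $\A$ follow \eqref{eq:factor}, and let $\x$ be any fixed $k$-sparse vector. Let $\kappa\ge1$ and
\begin{equation}\label{eq:istar}
i_*=\big\lceil C_4\big(\kappa\log(2\kappa)\,k+(p+\kappa^2)\log^2m\big)\big\rceil,
\qquad s=Li_* .
\end{equation}
If $\Ga$ is $(s,\kappa)$-flat, then with probability at least $1-1/m$, AOLS recovers $\x$ exactly from $\y=\A\x$ in at most $i_*$ iterations.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:pre} with $\cR=\cK$ and $\ell=\lceil C(p+\kappa^2)h\rceil$, where $C$ is large enough that $e^{-c\ell}\le m^{-2}$. With probability at least $1-m^{-2}$ we also have $\|\V_\cK\|^2\le C(k+p+h)$. This is the usual bound on the norm of a Gaussian matrix in case (G), and is immediate in case (U).

Let $\cS_0$ be the set selected after $i_0=\lceil C_3(\ell+1)h\rceil+2k$ iterations; if the residual has vanished by then, Lemma \ref{lem:greedy} already applies. The false part $\cF$ of $\cS_0$ has size
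\[
|\cF|\ge Li_0-k\ge C_3(\ell+L)h+k .
\]
In particular $\|\V_\cK\|^2\le C|\cF|$. By Lemma \ref{lem:basic}(a) and \eqref{eq:pre},
\begin{equation}\label{eq:beta}
\|\P_{\cS_0}^\bot\A_\cK\|\le\|\B_\cK\|+\|\P_\cF^\bot\U\|\,\|\V_\cK\|\le C\sqrt\kappa .
\end{equation}
For $C_4$ large, the remaining $i_*-i_0$ iterations suffice for Lemma \ref{lem:greedy}. As $\eta=0$, we obtain $\A(\hat\x-\x)=0$, and Lemma \ref{lem:basic}(a) gives $\hat\x=\x$. The total failure probability is at most $3m^{-2}$.
\end{proof}

\begin{corollary}\label{co:hybrid}
Let $\Ga=\I/n$ and $n\ge CL(k+p\log^2m)\log\frac{em}{k}$. For every $\U$ and every fixed $k$-sparse $\x$, AOLS recovers $\x$ in $\cO(k+p\log^2m)$ iterations with probability at least $1-1/m$. In particular, this holds with $p=1$ for the hybrid dictionary \eqref{eq:hybrid}, for every $T$.
\end{corollary}
\begin{proof}
Take $\kappa=1$. Since $s\ge k$, the assumption gives $2N\le n\le m$, so $\Ga$ is $(s,1)$-flat.
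\end{proof}

The splitting of a covariance into $\Ga+\U\U^\top$ is used only in the analysis, so we may choose it freely. This allows spectra that have no gap and no flat part.

\begin{corollary}\label{co:power}
Fix $\alpha>0$. Let the columns of $\A$ be independent $\cN(0,\Si)$ vectors, each possibly rescaled, where $\lambda_i(\Si)=i^{-\alpha}$. There is a constant $C_\alpha$ such that, if $n\ge C_\alpha k\log^{6\alpha+3}m$, then OLS recovers any fixed $k$-sparse vector in at most $C_\alpha k\log^{6\alpha+2}m$ iterations with probability at least $1-1/m$.
\end{corollary}
\begin{proof}
Let $\kappa=(C_5h^3)^\alpha$ and $p=\lceil\kappa^2k\rceil$. Obtain $\Ga$ from $\Si$ by capping the eigenvalues at $p^{-\alpha}$, and write $\Si-\Ga=\U\U^\top$. By \eqref{eq:istar}, $i_*\le Cph^2$ and $N\le Cph^3$, with $C$ independent of $C_5$. Choose $C_5$ so that $2N/p\le C_5h^3$. The assumption on $n$ gives $n\ge2N$, whence $\Lambda\ge N(2N)^{-\alpha}$ and $N\lambda_1(\Ga)/\Lambda\le(2N/p)^\alpha\le\kappa$. Theorem \ref{thm:main} applies.
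\end{proof}

So far the signal was fixed before the dictionary was drawn. The exponential failure probability in Theorem \ref{thm:pre} lets us remove this restriction.

\begin{theorem}\label{thm:uniform}
Let $\A$ follow \eqref{eq:factor} with $\Ga=\I/n$, and let $n\ge C(k+p)\log^3m$. With probability at least $1-1/m$, OLS recovers every $k$-sparse $\x$ from $\y=\A\x$ in $\cO((k+p)\log^2m)$ iterations.
\end{theorem}
\begin{proof}
See Appendix \ref{app:uniform}.
\end{proof}

\subsection{Noisy measurements}
\begin{theorem}\label{thm:noise}
Under the assumptions of Theorem \ref{thm:main}, let $\y=\A\x+\bnu$, where $\bnu$ is independent of the triples $(d_j,\b_j,\v_j)$. With probability at least $1-1/m$, the output of $i_*$ iterations of AOLS satisfies
\[
\|\A(\hat\x-\x)\|\le6\eta\le6\|\bnu\|,\qquad
\|\D(\hat\x-\x)\|\le12\eta/\sqrt\Lambda .
\]
In particular, every index with $|d_jx_j|>12\eta/\sqrt\Lambda$ is selected.
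\end{theorem}
\begin{proof}
The true columns and $\y$ are jointly independent of the false columns. So AOLS is still a cone search, and the proof of \eqref{eq:beta} is unchanged. Lemma \ref{lem:greedy} gives the first bound, and Lemma \ref{lem:basic}(a) gives the second.
\end{proof}

\begin{corollary}
In the setting of Corollary \ref{co:hybrid}, let $\bnu\sim\cN(0,\sigma^2\I)$ be independent of the dictionary. With probability at least $1-2/m$,
\[
\|\A(\hat\x-\x)\|^2\le C\sigma^2L(k+p\log^2m)\log\frac{em}{k}.
\]
\end{corollary}
\begin{proof}
A chi-square tail bound and a union bound over the sets of size $2s$ give $\eta^2\le C\sigma^2s\log\frac{em}{s}$ with probability at least $1-1/m$.
\end{proof}

\textit{Remark 2:} For constant $L$ and $k\ge p\log^2m$, this is the rate $\sigma^2k\log\frac{em}{k}$ guaranteed by exhaustive search over all supports. The strength of the factors does not appear.

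\section{Comparison with OMP and Convex Relaxations}\label{sec:comp}
We return to the dictionary \eqref{eq:hybrid}, with its unit-norm columns. Recall that BP minimizes $\|\x\|_1$ subject to $\A\x=\y$, and that the LASSO minimizes $\frac12\|\y-\A\x\|^2+\lambda\|\x\|_1$. Fix $0<\vartheta<1$ and call an index \emph{heavy} if $t_j\ge\vartheta T$. Each index is heavy with probability $1-\vartheta$.

\begin{theorem}\label{thm:lower}
For every $T_0>0$ and $0<\vartheta<1$ there is $c'>0$ with the following property. If $T\ge T_0$ and $C\log m\le n\le c'm^{2/3}$, then with probability at least $1-1/m$, simultaneously for all $\y\in\R^n$:

(a) OMP selects at most one heavy index before its residual vanishes;

(b) no solution of BP, or of the LASSO with any $\lambda>0$, has entries of opposite signs at two heavy indices.
\end{theorem}
\begin{proof}
Put $\varrho=8/(\vartheta T\sqrt n)$. With probability at least $1-me^{-n/2}$, we have $\|\b_j\|\le2$ for all $j$. Each heavy column is then within $2\|\b_j\|/(t_j\sqrt n)\le\varrho/2$ of $\one/\sqrt n$, so
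\begin{equation}\label{eq:close}
\|\a_i-\a_j\|\le\varrho\qquad\text{for all heavy }i,j.
\end{equation}
We next show that
\begin{equation}\label{eq:inrad}
\max_j|\e^\top\a_j|>\varrho\qquad\text{for every unit vector }\e .
\end{equation}
This is an inradius bound for a random polytope, and we use the half-space method familiar in that setting (see, e.g., \cite{gkkmr}). Let $R=1+16/(\vartheta T_0)$ and $\pi_0=\Pr\{\cN(0,1)\ge R\}$. Half-spaces of $\R^n$ have VC dimension $n+1$. By the $\varepsilon$-net theorem \cite{behw}, there is $Q=Q(\pi_0)\ge1$ such that, with probability at least $1-e^{-n}$, a sample of at least $Qn$ independent draws from a law on $\R^n$ meets every half-space of probability at least $\pi_0$.

Call $j$ \emph{light} if $t_j\le2QnT/m$. With probability at least $1-e^{-n/4}$ there are at least $Qn$ light indices. Given which indices are light, the corresponding vectors $\b_j+t_j\one$ are i.i.d. We may assume $\e^\top\one\ge0$, and then the half-space $\{\z:\e^\top\z\ge R/\sqrt n\}$ has probability at least $\pi_0$ under their law. So, simultaneously for all such $\e$, it contains one of these vectors. For $c'$ small, each of them has norm at most $2+2Qn^{3/2}T/m\le2+\vartheta T/16$. Therefore
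\[
\max_j|\e^\top\a_j|\ge\frac{R}{\sqrt n\,(2+\vartheta T/16)}>\varrho ,
\]
which is \eqref{eq:inrad}. The failure probabilities sum to at most $1/m$.

Suppose that OMP has selected a heavy index $i$. Every later normalized residual $\e$ is orthogonal to $\a_i$. By \eqref{eq:close}, $|\e^\top\a_j|\le\varrho$ for all heavy $j$, and by \eqref{eq:inrad} none of them is selected. This proves (a).

For a solution $\hat\x$ of BP or the LASSO, the optimality conditions provide $\z$ with $\|\A^\top\z\|_\infty\le1$ and $\a_j^\top\z=\mathrm{sign}(\hat x_j)$ whenever $\hat x_j\ne0$. By \eqref{eq:inrad}, $\|\z\|<1/\varrho$. Opposite signs at heavy indices $i,j$ would give $2=|(\a_i-\a_j)^\top\z|<1$. This proves (b).
\end{proof}

For any fixed signal with a positive and a negative entry, OMP and BP therefore fail to recover it, and the LASSO fails to recover its signs, with probability at least $(1-\vartheta)^2-1/m$. Here $\vartheta$ may be arbitrarily small. By Corollary \ref{co:hybrid}, OLS recovers the same signal from $\cO(k\log m+\log^3m)$ measurements.

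\textit{Remark 3:} Theorem \ref{thm:lower} concerns these algorithms applied directly to the normalized dictionary, as in \cite{soussen,hv}. A user who knows the structure \eqref{eq:hybrid} can project out $\one$ and renormalize before applying them. OLS obtains the same effect without that knowledge.

\textit{Remark 4:} Some regularity of the loadings is necessary. Let $\a_j=\b_j+t_j\one$ with $t_j$ uniform on $\{0,T\}$, condition on $t_1=t_2=T$, and let $\y=\a_1-\a_2=\b_1-\b_2$. As $T\to\infty$, all loaded columns merge into the single direction $\one$. The joint law of $\y$ and the unloaded columns is rotation invariant, so OLS is no more likely to select this direction than any one of the roughly $m/2$ unloaded columns. In the limit it selects a loaded column during its first $n-1$ iterations with probability $\cO(n/m)$, and otherwise it fails.

\section{Conclusions and Future Work}\label{sec:conc}
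We showed that the false selections of OLS and AOLS remove common factors from a random dictionary, at a cost that does not depend on how strong the factors are. For hybrid dictionaries, this gives the usual $k\log\frac{em}{k}$ sampling complexity up to an additive polylogarithmic term, while OMP and the $\ell_1$ methods need polynomially many measurements. The same mechanism handles general Gaussian covariances, noise, and uniform recovery.

We have not optimized the logarithmic factors. Our proof uses the law of the loadings only through norm bounds, a bound on their marginal densities, and \eqref{eq:dens}. The last of these fails near the boundary of a cube, so the higher-order uniform dictionaries of \cite{mukho} are not covered. In view of Remark 4, it would be interesting to determine exactly which laws of the loadings make OLS self-preconditioning.

\appendix
\section*{Appendices}
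\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}
We use the following consequence of the Chevet--Gordon inequalities \cite{gordon} and Gaussian concentration. If $\Th\succeq0$ and $\mathbf G$ is an $n\times q$ standard Gaussian matrix, then with probability at least $1-2e^{-u^2/2}$,
\begin{equation}\label{eq:gordon}
\Big|\,\|\Th^{1/2}\mathbf G\w\|-\sqrt{\tr\Th}\,\Big|\le\|\Th\|^{1/2}(\sqrt q+1+u)
\qquad\text{for all unit }\w\in\R^q .
\end{equation}
Take $q=2s$ and $u^2=Cs\log\frac{em}{s}$, so that a union bound over all supports costs at most $m^{-3}$. For $C_0$ large, the right-hand side is at most $0.1\sqrt{N\|\Th\|}$. With $\Th=\Ga$, \eqref{eq:norm} gives the upper bound in (a).

For the lower bound, let $\bPi$ project onto the orthogonal complement of the range of $\U$. Then $\|\A\w\|\ge\|\bPi\B\w\|$. The columns of $\bPi\B$ have covariance $\bPi\Ga\bPi$, whose eigenvalues satisfy $\lambda_i'\ge\lambda_{i+p}(\Ga)$. Obtain $\Th\preceq\bPi\Ga\bPi$ by capping these eigenvalues at $\lambda'_{N-p}$. Then
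\[
\tr\Th\ge\Lambda=1,\qquad \tr\Th\ge(N-p)\|\Th\|\ge N\|\Th\|/2 ,
\]
and \eqref{eq:gordon} gives $\|\bPi\B\w\|\ge\frac12\|\w\|$.

For (b), all $\|\v_j\|$ are at most $m$ except with probability $m^{-3}$. Suppose this holds and $\lambda(\cF)<m^{-14}$ for a set of size $2p$. Then some $\bth$ in a fixed $m^{-8}$-net of the sphere has $|\bth^\top\v_j|\le2m^{-7}$ for all $j\in\cF$. The density of $\bth^\top\v_j$ is at most $1/2$, so the probability that such a pair $(\bth,\cF)$ exists is at most
\[
(3m^8)^p\,m^{2p}\,(2m^{-7})^{2p}=(12m^{-4})^p\le m^{-3}.
\]
Since $\lambda(\cF)$ increases with $\cF$, the lemma follows. \qed

\section{Proof of Lemma \ref{lem:greedy}}\label{app:greedy}
Let $\cS_*$ be the final set and $\bnu'=\P_{\cS_*\cup\cK}\bnu$, so that $\|\bnu'\|\le\eta$. For $\cS\subset\cS_*\cup\cK$, put $\r_\cS=\P_\cS^\bot(\A\x+\bnu')$. Then $\|\r_\cS\|^2=\|\P_\cS^\bot\y\|^2-\|\bnu-\bnu'\|^2$ and $\A(\hat\x-\x)=\bnu'-\r_{\cS_*}$. It suffices to show that $\|\r_\cS\|\le5\eta$ at some iteration. This is clear if the residual of $\y$ vanishes.

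Put $\omega=4\beta^2$. Let $\cS\supset\cS_0$ and $\cS^+$ be the sets at consecutive iterations, and let $\cT\subset\cK$. By Lemma \ref{lem:basic}(a), the singular values of $\P_\cS^\bot\A_{\cT\setminus\cS}$ are at least $1/2$. Adding a true index $j$ would lower $\|\r_\cS\|^2$ by $(\a_j^\top\r_\cS)^2/\|\P_\cS^\bot\a_j\|^2\ge(\a_j^\top\r_\cS)^2/\beta^2$, and AOLS does at least as well. Hence
\begin{equation}\label{eq:step}
\|\r_\cS\|^2-\|\r_{\cS\cup\cT}\|^2\le4\sum_{j\in\cT\setminus\cS}(\a_j^\top\r_\cS)^2
\le\omega|\cT|\big(\|\r_\cS\|^2-\|\r_{\cS^+}\|^2\big).
\end{equation}

We group the iterations into rounds. Let $\cK'$ be the set of true indices not yet selected at the start of a round. If $\cK'$ is empty, then $\|\r_\cS\|\le\eta$ and we are done. Otherwise let $\cT_i\subset\cK'$ index the $2^i-1$ entries of largest magnitude, or all of $\cK'$ if there are fewer, and let $z_i=\|\x_{\cK'\setminus\cT_i}\|$. Every set $\cS$ reached from now on satisfies
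\begin{equation}\label{eq:two}
\|\r_{\cS\cup\cT_i}\|\le\beta z_i+\eta,\qquad\text{and}\qquad
\|\r_\cS\|\ge z_i/2-\eta\quad\text{if }|\cS\cap\cK'|<2^i .
\end{equation}
Let $\rho=1/(32\omega)$. Stage $i=0,1,\dots$ of the round consists of $\lceil2^{i+1}\omega\log(1/\rho)\rceil$ iterations. Suppose that $z_i>0$ and that $\|\r_\cS\|^2\le4\beta^2z_i^2+4\eta^2$ at its start; both hold for $i=0$. By \eqref{eq:step} with $\cT=\cT_{i+1}$, at its end
\[
\|\r_\cS\|^2\le(\beta z_{i+1}+\eta)^2+\rho(4\beta^2z_i^2+4\eta^2)
\le2\beta^2z_{i+1}^2+4\rho\beta^2z_i^2+3\eta^2 .
\]
If $z_{i+1}^2\ge2\rho z_i^2$, the hypotheses hold for stage $i+1$ and the round continues. Otherwise the round ends; this must happen, since $z_i$ is eventually zero. At that point $\|\r_\cS\|^2\le z_i^2/16+3\eta^2$, so $\|\r_\cS\|\le z_i/4+2\eta$. By \eqref{eq:two}, either the round has selected at least $2^i$ new true indices, or $z_i\le12\eta$ and thus $\|\r_\cS\|\le5\eta$.

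A round that ends at stage $i$ takes at most $C2^i\omega\log\omega$ iterations, and $2^i\le k$ because $z_i>0$. The values $2^i$ of all rounds before the last one sum to at most $k$. The total number of iterations is therefore at most $Ck\omega\log\omega$. \qed

\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}
The run of OLS is a discontinuous function of $\x$, so a net of signals is not enough. We show that every run is determined by a discretized signal together with a short list of resolved near-ties. Take $\kappa=L=1$, $\ell=\lceil C_6(k+p)h\rceil$ and $s=\lceil C_7\ell h\rceil$, with $C_6$ and then $C_7$ large. The assumption on $n$ makes $\Ga$ $(s,1)$-flat. We consider runs of at most $s$ iterations.

\emph{Discretization.} Given $\x$, order its non-zero entries by decreasing magnitude. Round each ratio of a magnitude to the preceding one up to a multiple of $m^{-103}$. Keep the signs, and give the first entry magnitude one. The resulting vector $\x'$ has the same support $\cK$ and belongs to a fixed family of at most $m^{106k}$ vectors. A product of at most $k$ ratios changes by at most $km^{-103}$. Dividing by the first entry in $\cT$, we see that for every non-empty $\cT\subset\cK$,
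\begin{equation}\label{eq:disc}
\big\|\,\x_\cT/\|\x_\cT\|-\x'_\cT/\|\x'_\cT\|\,\big\|\le2k^{3/2}m^{-103}\le m^{-100}.
\end{equation}
Assume $\cB$. A run that stops with a zero residual has recovered $\x$, by Lemma \ref{lem:basic}(a), so we may assume that the run for $\x$ makes at least $2p$ selections. Let $\cS^\circ$ consist of the first $2p$. For any later set $\cS$, Lemma \ref{lem:basic} and \eqref{eq:range} give $\|\P_\cS^\bot\a_j\|\le m^9$ for all $j$. If $\cT=\cK\setminus\cS$ is non-empty, then also $\|\P_\cS^\bot\A_\cT\x_\cT\|\ge\frac12\|\x_\cT\|$. By \eqref{eq:disc}, the normalized residuals of $\A\x$ and $\A\x'$ at $\cS$ differ by at most $m^{-89}$. The same bound holds for the difference between the two scores of any column.

\emph{Plans.} A \emph{plan} consists of a vector $\x'$ from the family, a reserved set $\cR$ containing its support, and a schedule. The schedule assigns distinct iteration numbers to some of the indices in $\cR$; the others are never selected. At a scheduled iteration, the \emph{planned run} selects the scheduled index. At any other iteration it selects the free column of highest score for the response $\A\x'$. It stops if the residual vanishes. For a fixed plan, the unscheduled iterations form a cone search.

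Given $\x$, start with $\cR=\cK\cup\cS^\circ$, scheduled as in the actual run, and go through the remaining iterations in order. Suppose that the actual run selects $j\notin\cR$, while another unselected $j'\notin\cR$ scores at least as high for $\A\x'$. Their scores for $\A\x'$ then differ by at most $2m^{-89}$. Add both indices to $\cR$, scheduled as in the actual run. Neither was selected earlier, so the earlier planned iterations do not change. At every point of this construction, the planned run agrees with the actual run so far.

\emph{There are few near-ties.} Let $J=5(k+p)$, and suppose that for some $\x$ the construction adds $J$ pairs. Stop it there. We obtain a plan, disjoint pairs $(j_l,j_l')$ in $\cR\setminus\cK$, and iterations $i_1<\dots<i_J$. Neither member of pair $l$ is scheduled before $i_l$. Moreover, the following event $\mathcal E_l$ occurs for each $l$: at iteration $i_l$ of the planned run, $\|\P\a_{j_l}\|\le m^9$ and the two scores of pair $l$ differ by at most $2m^{-89}$.

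Fix such data in advance; we bound the probability of $\bigcap_l\mathcal E_l$ without conditioning on $\cB$. The state $(\P,\e)$ at iteration $i_l$ and the events $\mathcal E_1,\dots,\mathcal E_{l-1}$ do not depend on the columns of pair $l$. Condition on everything except $\b_{j_l}$. Let $\gamma$ be the score of $j_l'$, and write $\a=\a_{j_l}$. Then $\mathcal E_l$ implies
\[
\big|(\e^\top\a)^2-\gamma^2\|\P\a\|^2\big|\le m^{-70}.
\]
In an orthonormal basis of the range of $\P$ that begins with $\e$, the expression inside the modulus is $(1-\gamma^2)X_1^2-\gamma^2\sum_{i\ge2}X_i^2$. The $X_i$ are independent Gaussian variables with densities at most $\sqrt m$, and the coefficient of $X_1^2$ or of $X_2^2$ has modulus at least $1/2$. For any $b$, the set $\{x:|x^2-b|\le2m^{-70}\}$ has length at most $4m^{-35}$. Conditioning on all coordinates but one, we find that $\mathcal E_l$ has conditional probability at most $m^{-30}$. Hence $\Pr\{\bigcap_l\mathcal E_l\}\le m^{-30J}$.

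The data consist of $\x'$, the ordered list $\cS^\circ$, the schedule of $\cK$, and two indices and two times for each pair. There are at most $m^{107k+2p+4J}$ choices. By a union bound, on $\cB$ and outside an event of probability $m^{-2}$, no signal requires $J$ pairs.

\emph{Conclusion.} Every run under consideration is now a planned run with $|\cR|\le12(k+p)$, taken from a fixed family of at most $m^{130(k+p)}$ plans. For $C_6$ large, Theorem \ref{thm:pre} holds for all these plans outside an event of probability $m^{-2}$. So for every $\x$, within $12(k+p)+\lceil C_3(\ell+1)h\rceil$ iterations OLS either has finished or has reached a set $\cS_0$ with $\|\P_{\cS_0}^\bot\U\|^2\le C/\ell$. With probability at least $1-m^{-2}$, all supports of size at most $k$ satisfy $\|\V_\cK\|^2\le C(p+kh)\le C\ell$. As in \eqref{eq:beta}, we obtain $\|\P_{\cS_0}^\bot\A_\cK\|\le C$. Lemma \ref{lem:greedy} then gives exact recovery after $Ck$ more iterations, and the total is at most $s$ for $C_7$ large. \qed

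{\footnotesize
\begin{thebibliography}{99}
\bibitem{soussen} C. Soussen, R. Gribonval, J. Idier, and C. Herzet, ``Joint $k$-step analysis of orthogonal matching pursuit and orthogonal least squares,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{chen} S. Chen, S. A. Billings, and W. Luo, ``Orthogonal least squares methods and their application to non-linear system identification,'' \emph{Int. J. Control}, vol. 50, 1989.
\bibitem{mukho} S. Mukhopadhyay, P. Vashishtha, and M. Chakraborty, ``Signal recovery in uncorrelated and correlated dictionaries using orthogonal least squares,'' arXiv:1607.08712, 2016.
\bibitem{hv} A. Hashemi and H. Vikalo, ``Accelerated orthogonal least-squares for large-scale sparse reconstruction,'' arXiv:1608.02549, 2016.
\bibitem{ct} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{zhang} T. Zhang, ``Sparse recovery with orthogonal matching pursuit under RIP,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
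\bibitem{foucart} S. Foucart, ``Stability and robustness of weak orthogonal matching pursuits,'' in \emph{Recent Advances in Harmonic Analysis and Applications}, Springer, 2013.
\bibitem{wangli} J. Wang and P. Li, ``Recovery of sparse signals using multiple orthogonal least squares,'' \emph{IEEE Trans. Signal Process.}, vol. 65, 2017.
\bibitem{natarajan} B. K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, vol. 24, 1995.
\bibitem{daskempe} A. Das and D. Kempe, ``Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection,'' in \emph{Proc. ICML}, 2011.
\bibitem{elenberg} E. R. Elenberg, R. Khanna, A. G. Dimakis, and S. Negahban, ``Restricted strong convexity implies weak submodularity,'' \emph{Ann. Statist.}, vol. 46, 2018.
\bibitem{kozbur} D. Kozbur, ``Sharp convergence rates for forward regression in high-dimensional sparse linear models,'' arXiv:1702.01000, 2017.
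\bibitem{tg} J. A. Tropp and A. C. Gilbert, ``Signal recovery from random measurements via orthogonal matching pursuit,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, 2007.
\bibitem{fan} J. Fan, Y. Ke, and K. Wang, ``Factor-adjusted regularized model selection,'' \emph{J. Econometrics}, vol. 216, 2020.
\bibitem{cevid} D. \'Cevid, P. B\"uhlmann, and N. Meinshausen, ``Spectral deconfounding via perturbed sparse linear models,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{kkmr} J. A. Kelner, F. Koehler, R. Meka, and D. Rohatgi, ``Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps,'' in \emph{Proc. COLT}, 2024; arXiv:2402.15409.
\bibitem{cms} G. Chandrasekaran, R. Meka, and K. Stavropoulos, ``Sparse linear regression is easy on random supports,'' arXiv:2511.06211, 2025.
\bibitem{hmt} N. Halko, P.-G. Martinsson, and J. A. Tropp, ``Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions,'' \emph{SIAM Rev.}, vol. 53, 2011.
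\bibitem{bllt} P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler, ``Benign overfitting in linear regression,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 117, 2020.
\bibitem{gkkmr} O. Gu\'edon, F. Krahmer, C. K\"ummerle, S. Mendelson, and H. Rauhut, ``On the geometry of polytopes generated by heavy-tailed random vectors,'' \emph{Commun. Contemp. Math.}, vol. 24, 2022.
\bibitem{behw} A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol. 36, 1989.
\bibitem{gordon} Y. Gordon, ``Some inequalities for Gaussian processes and applications,'' \emph{Israel J. Math.}, vol. 50, 1985.
\end{thebibliography}}
\end{document}
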